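\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}
\newcommand{\Prob}{\textnormal{P}}
\newcommand{\Ex}{\textnormal{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bG}{\mathbb{G}}

\begin{document}

\title{A Short Proof of PAC One-Step Safety Certification for Black-Box Discrete-Time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of PAC One-Step Safety Certification}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the four Probably Approximately Correct (PAC) one-step safety theorems of Wu, Wagner, Pan, Ong, Easwaran, and Xue. The theorems concern barrier certificates fitted to independent samples of an unknown stochastic system, using either a template of finite VC dimension or a linear template with a fixed convex tie-break rule. Their original proofs import a VC generalization theorem, the scenario theorem, and Hoeffding's inequality. We prove all four, with the original sample sizes and conclusions, and without these three results. The argument rests on one observation: if a random part of the data is hidden, a poor certificate guessed from the rest is unlikely to fit the hidden part. Beyond the Cauchy--Schwarz inequality, we quote only the Sauer--Shelah lemma for the first theorem and Helly's theorem for the other three.
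\end{abstract}

\section{Introduction}
\label{sec:intro}
An autonomous system is often available only through a simulator, and its safety must then be judged from sampled transitions. Barrier certificates (e.g., \cite{prajna2007}) reduce safety to an inequality between the values of a function at a state and at its successor. With sampled data, this inequality can be enforced at only finitely many points. The difficulty is to show that a function selected to fit these points also works at most others.

Wu et al.~\cite{wu2025} showed this for black-box discrete-time stochastic systems. Their main result consists of four theorems, which cover robust and stochastic barrier certificates and two sampling schemes. The first is deduced from the VC bound of \cite{alamo2009}, and the others from the scenario theorem \cite{campi2008,campi2009}. The last two also pass through Hoeffding's inequality, a union bound, and a statement with an additional layer of probability, which a zero--one argument then removes.

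In this paper, we prove the four theorems directly. We hide each sample according to a coin toss and guess the certificate without the hidden samples. A poor guess fits them with exponentially small probability. On the other hand, the guess has a reasonable chance of behaving exactly like the true certificate, which fits all samples. Comparing the two probabilities shows that the true certificate is rarely poor.

Our contributions are the following.
\begin{enumerate}
\item A single hold-out inequality with a two-line proof (Lemma~\ref{lem:hold}) replaces both imported generalization theorems. It needs no estimate of a binomial tail and no treatment of degenerate programs.
\item One second-moment estimate (Lemma~\ref{lem:moment}) replaces Hoeffding's inequality, the union bound, the additional probability layer, and the zero--one argument.
\item We obtain Theorems 1--4 of \cite{wu2025} in full, including their assertions about the computed barrier, and keep their numbering. As in \cite{wu2025}, Theorem~\ref{thm:1} assumes finite VC dimension, and Theorems~\ref{thm:2}--\ref{thm:4} assume a linear template and a tie-break rule, which we take in the usual convex sense of \cite{calafiore2005,calafiore2006}. Example~\ref{ex:tie} shows that an arbitrary choice of optimizer would not suffice.
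\end{enumerate}

\textbf{Related Work.} PAC guarantees for finite and infinite horizons under unknown disturbance distributions are studied in \cite{wu2026a,wu2026b}. The present work concerns only the one-step theorems of \cite{wu2025}.

Calafiore and Campi \cite{calafiore2005,calafiore2006} used Helly's theorem to bound the number of constraints that determine a scenario solution, and we reuse this idea. The sharp tail bound behind the sample sizes of \cite{wu2025} is proved in \cite{campi2008}, first for fully supported programs and then by reducing the general case to them. Shorter routes to weaker bounds are known, and they are the closest predecessors of our Lemma~\ref{lem:convex}. For a solution determined by $k$ of $N$ samples, Bousquet et al.~\cite{bousquet2020} hide half of $2k$ blocks of data. They bound the violation probability by $\frac{2}{N-2k}(k\ln4+\ln\frac1\delta)$, which does not give the constants needed here. Subsamples of a fixed size $j$ lead to the tail bound $\min_j\binom Nk\binom jk^{-1}(1-\alpha)^{N-j}$; see \cite{berger2025} and \cite[Eq.~(17)]{calafiore2026}. To use it, one must still choose $j$ and estimate the binomial coefficients. We use independent coins instead, following the random sampling method of Clarkson and Shor \cite{clarkson1989}, and the required constants come out directly. The bound in Lemma~\ref{lem:convex} is not itself new.

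For VC classes, the classical double sampling proof \cite{vapnik1971,blumer1989} combines a binomial tail bound on a second sample, a symmetrization, and a union bound. We keep its table of paired samples, but solve the program twice and bound the chance that the two solutions agree. This use of Cauchy--Schwarz is familiar from the forking lemma in cryptography \cite{bellare2006}. Here it allows the VC and convex cases to share one lemma. Finally, our second-moment estimate is an instance of Cantelli's inequality, and the averaging step \eqref{eq:avg} is Markov's inequality, which \cite{wu2025} also uses.

\textbf{Notations.} We write $\Prob_{\bm y}$ and $\Ex_{\bm y}$ for probability and expectation over $\bm y$, and omit the subscript when all randomness is meant. For a list $\bS$ and an index set $I$, $\bS_I$ is the corresponding sublist. All maps and events considered are assumed to be measurable.

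\section{Preliminaries}
\label{sec:pre}
This section sets up the certification problems and presents the hold-out inequality.

\subsection{Problem Statement}
Consider the system $\bm x(t+1)=\bm f(\bm x(t),\bm d(t))$, whose disturbances are i.i.d.\ with law $\Prob_{\bm d}$. Neither $\bm f$ nor $\Prob_{\bm d}$ is known. The compact safe set $\bX\subset\mathbb R^n$ carries a probability measure $\Prob_{\bm x}$. A \emph{sample} is a state together with $M$ disturbances,
\[
\omega=(\bm x,\bm d_1,\dots,\bm d_M)\sim\Prob_\omega:=\Prob_{\bm x}\times\Prob_{\bm d}^M,
\]
and the data $\bS=(\omega_1,\dots,\omega_N)$ consist of $N$ independent samples. Sampling is \emph{one-to-one} if $M=1$ and \emph{one-to-many} in general.

\begin{problem}[PAC One-Step Safety Certification \cite{wu2025}]
Given $\eta,\delta\in(0,1)$, find an acceptance test $\mathcal A$ such that
\[
\Prob_{\bS}\Big[\mathcal A(\bS)\Rightarrow\Prob_{\bm x}\big[\Prob_{\bm d}[\bm f(\bm x,\bm d)\in\bX]\ge1-\epsilon(\bm x)\big]\ge1-\eta\Big]\ge1-\delta .
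\]
In versions I and II, $\epsilon$ is a prescribed constant, and sampling is one-to-one and one-to-many, respectively. In version III, sampling is one-to-many and the function $\epsilon$ is computed from $\bS$.
\end{problem}

\subsection{Sampled Programs and the Hold-Out Inequality}
Each method below selects a parameter $\bm z^*(\bS)$ from a box $\mathcal Z\subset\mathbb R^{m+1}$, subject to constraints contributed by the samples. We say that $\bm z$ \emph{passes} $\omega$ if it satisfies the constraints contributed by $\omega$, and \emph{fails} $\omega$ otherwise. Thus $\bm z^*(\bS)$ passes $\bS$, that is, every sample in $\bS$. The violation probability of $\bm z$ is $V(\bm z)=\Prob_\omega[\bm z\text{ fails }\omega]$.

Suppose that, at every state $\bm x$ of a set $\bG\subseteq\bX$, the parameter $\bm z$ fails $(\bm x,\bm d_1,\dots,\bm d_M)$ with probability at least $\rho>0$. Integrating over $\bG$ gives
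\begin{equation}
\label{eq:avg}
\Prob_{\bm x}[\bG]\le V(\bm z)/\rho .
\end{equation}
The main task is therefore to bound $V(\bm z^*(\bS))$.

\begin{lemma}[Hold-Out Inequality]
\label{lem:hold}
Let $p,\alpha\in(0,1)$, and let $I\subseteq\{1,\dots,N\}$ contain each index independently with probability $p$. Let $\hat{\bm z}$ be a random parameter such that, given $(I,\hat{\bm z})$, the samples $\omega_i$ with $i\notin I$ are independent with law $\Prob_\omega$. Then
\[
\Prob\big[V(\hat{\bm z})>\alpha\text{ and }\hat{\bm z}\text{ passes }\bS\big]\le e^{-(1-p)\alpha N}.
\]
\end{lemma}
\begin{proof}
Given $(I,\hat{\bm z})$, the event has probability at most $(1-\alpha)^{N-|I|}$. The mean of this bound is $\big(1-(1-p)\alpha\big)^N\le e^{-(1-p)\alpha N}$. \qed
\end{proof}

We quote two classical facts, neither of which involves probability.

\begin{proposition}[Sauer--Shelah \cite{sauer1972,shelah1972}]
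\label{prop:sauer}
On any list of $k$ points, a class of $\{0,1\}$-valued functions of VC dimension $v$ produces at most $\sum_{i=0}^v\binom ki$ distinct vectors of values.
\end{proposition}

\begin{proposition}[Helly \cite{helly1923}]
\label{prop:helly}
If finitely many convex subsets of $\mathbb R^k$ have empty intersection, then so do some $k+1$ or fewer of them.
\end{proposition}

\section{PAC Safety Certification with One-to-One Samples}
\label{sec:one}
This section treats version I, first for general templates and then for linear ones. The robust barrier certificate (RBC) template of \cite{wu2025} is a function $h(\bm a,\bm x)$, with $\bm a\in[0,U_a]^m$, such that
\[
h(\bm a,\bm x)\ge0\ \text{ and }\ h(\bm0,\bm x)=0\quad(\bm x\in\bX),\qquad h(\bm a,\bm x)=C<0\quad(\bm x\notin\bX).
\]
Fix $\gamma\in(0,1)$ and $\overline\xi>-C$. The program, in $\bm z=(\bm a,\xi)\in[0,U_a]^m\times[0,\overline\xi]$, is
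\begin{equation}
\label{eq:rbc}
\begin{split}
\min\ \xi\quad\text{s.t.}\quad&h(\bm a,\bm f(\bm x,\bm d_j))\ge\gamma h(\bm a,\bm x)-\xi,\quad j=1,\dots,M,\\
&\text{for every }(\bm x,\bm d_1,\dots,\bm d_M)\text{ in }\bS .
\end{split}
\end{equation}
The point $(\bm0,-C)$ is feasible. We denote the solution by $\bm z^*(\bS)=(\bm a^*,\xi^*)$, and the test accepts when $\xi^*=0$. The guarantees have two parts, a barrier assertion and a safety assertion:
\begin{gather}
\Prob_{\bm x}\Big[\Prob_{\bm d}\big[h(\bm a^*,\bm f(\bm x,\bm d))\ge\gamma h(\bm a^*,\bm x)-\xi^*\big]\ge1-\alpha_2\Big]\ge1-\eta,\label{eq:barrier}\\
\xi^*=0\ \Rightarrow\ \Prob_{\bm x}\Big[\Prob_{\bm d}\big[\bm f(\bm x,\bm d)\in\bX\big]\ge1-\alpha_2\Big]\ge1-\eta.\label{eq:safe}
\end{gather}
The first implies the second. Indeed, for $\bm x\in\bX$ and $\xi^*=0$, the innermost inequality in \eqref{eq:barrier} gives $h(\bm a^*,\bm f(\bm x,\bm d))\ge0>C$, so $\bm f(\bm x,\bm d)\in\bX$.

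\subsection{PAC Safety Certification Based on VC Dimension}
Let $\mathbb H$ be the class of indicators of the sets $\{\omega:\bm z\text{ fails }\omega\}$, $\bm z\in\mathcal Z$. Here the guess in Lemma~\ref{lem:hold} is made by replacing the hidden samples with fresh ones and solving again. The proof is given in Appendix~\ref{app:1}. It applies to any rule for selecting a feasible point of \eqref{eq:rbc}.

\begin{theorem}[PAC Safety Certification I Based on VC Dimension]
\label{thm:1}
Let $M=1$ and $\alpha_1,\alpha_2,\delta\in(0,1)$. Suppose that $\mathbb H$ has finite VC dimension $v$ and that
\[
N\ge\frac5{\alpha_1\alpha_2}\Big(\ln\frac4\delta+v\ln\frac{40}{\alpha_1\alpha_2}\Big).
\]
Then, with probability at least $1-\delta$ over $\bS$, the solution of \eqref{eq:rbc} satisfies \eqref{eq:barrier} and \eqref{eq:safe} with $\eta=\alpha_1$.
\end{theorem}

\subsection{PAC Safety Certification Based on Convexity}
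From now on the template is \emph{linear}: $h(\bm a,\bm x)=\sum_{k=1}^ma_kb_k(\bm x)$ on $\bX$, with fixed functions $b_k\ge0$. This includes the Handelman template of \cite{wu2025}. The parameters passing a given sample then form a compact convex set.

Assumption 2 of \cite{wu2025}, taken from \cite{calafiore2006}, makes the solution unique by a tie-break rule. We spell out this notion, following \cite{calafiore2005,calafiore2006}.

\begin{definition}
\label{def:tie}
A \textnormal{convex tie-break rule} is a list $t_1,\dots,t_r$ of continuous convex functions on $\mathcal Z$, fixed before sampling, such that minimizing first the objective $t_0$, then $t_1$, and so on, leaves a single feasible point.
\end{definition}

The minimum-norm rule and the lexicographic rule are examples. Under such a rule the guess is even simpler: we delete the hidden samples and solve again. The proof is given in Appendix~\ref{app:2}.

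\begin{theorem}[PAC Safety Certification I Based on Convexity]
\label{thm:2}
Let $M=1$ and $\alpha_1,\alpha_2,\delta\in(0,1)$. Suppose that \eqref{eq:rbc} is solved with a linear template and a convex tie-break rule, and that
\[
N\ge\frac2{\alpha_1\alpha_2}\Big(\ln\frac1\delta+m+1\Big).
\]
Then, with probability at least $1-\delta$ over $\bS$, \eqref{eq:barrier} and \eqref{eq:safe} hold with $\eta=\alpha_1$.
\end{theorem}

\section{PAC Safety Certification with One-to-Many Samples}
\label{sec:many}
This section treats versions II and III. Throughout, $\alpha_1,\delta_1,\delta_2,l\in(0,1)$ and $\alpha_1<l\delta_2$. The two proofs are the same. The argument for Theorem~\ref{thm:2} gives $V(\bm z^*(\bS))\le\frac45\alpha_1$. A second-moment estimate shows that, at a state where the desired inequality is false, $M$ disturbances expose a failure with probability at least $\frac45l\delta_2$. By \eqref{eq:avg}, such states have measure at most $\alpha_1/(l\delta_2)$.

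\subsection{PAC Safety Certification for Version II}
The program is again \eqref{eq:rbc}. The proof of the following theorem is given in Appendix~\ref{app:3}.

\begin{theorem}[PAC Safety Certification II Based on RBC]
\label{thm:3}
Let $\alpha_2\in(0,1)$. Suppose that \eqref{eq:rbc} is solved with a linear template and a convex tie-break rule, and that
\[
N\ge\frac2{\alpha_1}\Big(\ln\frac1{\delta_1}+m+1\Big),\qquad M\ge\frac1{2\alpha_2^2}\ln\frac1{(1-l)\delta_2}.
\]
Then, with probability at least $1-\delta_1$ over $\bS$, \eqref{eq:barrier} and \eqref{eq:safe} hold with $\eta=\frac{\alpha_1}{l\delta_2}$.
\end{theorem}

\subsection{PAC Safety Certification for Version III}
The stochastic barrier certificate (SBC) template is
\[
h(\bm a,\bm x)=\sum_{k=1}^ma_kb_k(\bm x)\quad(\bm x\in\bX),\qquad h(\bm a,\bm x)=1\quad(\bm x\notin\bX).
\]
Here $\bm a\in[0,U_a]^m$ with $U_a\ge1$, and the functions $b_k\ge0$ sum to $1$ on $\bX$, as the Bernstein polynomials of \cite{wu2025} do. Hence $0\le h\le U_a$ everywhere. Fix $\tau\in(0,1)$ and states $\bm x'_1,\dots,\bm x'_{N_o}\in\bX$ independently of $\bS$. The program, in $\bm z=(\bm a,\lambda)\in[0,U_a]^m\times[0,1]$, is
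\begin{equation}
\label{eq:sbc}
\begin{split}
\min\quad&\lambda+\frac1{N_o}\sum_{k=1}^{N_o}h(\bm a,\bm x'_k)\\
\text{s.t.}\quad&\frac1M\sum_{j=1}^Mh(\bm a,\bm f(\bm x,\bm d_j))\le h(\bm a,\bm x)+\lambda-\tau\\
&\text{for every }(\bm x,\bm d_1,\dots,\bm d_M)\text{ in }\bS .
\end{split}
\end{equation}
The point with all $a_k=U_a$ and $\lambda=\tau$ is feasible. The proof of the following theorem is given in Appendix~\ref{app:4}.

\begin{theorem}[PAC Safety Certification III Based on SBC]
\label{thm:4}
Let $(\bm a^*,\lambda^*)$ solve \eqref{eq:sbc} under a convex tie-break rule, and suppose that
\[
N\ge\frac2{\alpha_1}\Big(\ln\frac1{\delta_1}+m+1\Big),\qquad M\ge\frac{U_a^2}{2\tau^2}\ln\frac1{(1-l)\delta_2}.
\]
Then, with probability at least $1-\delta_1$ over $\bS$,
\begin{gather}
\Prob_{\bm x}\Big[\Ex_{\bm d}\big[h(\bm a^*,\bm f(\bm x,\bm d))\big]\le h(\bm a^*,\bm x)+\lambda^*\Big]\ge1-\frac{\alpha_1}{l\delta_2},\label{eq:sbarrier}\\
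\Prob_{\bm x}\Big[\Prob_{\bm d}\big[\bm f(\bm x,\bm d)\in\bX\big]\ge1-h(\bm a^*,\bm x)-\lambda^*\Big]\ge1-\frac{\alpha_1}{l\delta_2}.\label{eq:ssafe}
\end{gather}
\end{theorem}

\section{Examples}
\label{sec:ex}
The proofs do not depend on this section. The first example explains the tie-break assumption, and the second shows that giving up Hoeffding's inequality can even save samples.

\begin{example}
\label{ex:tie}
The barrier assertion of Theorem~\ref{thm:2} is false if any optimizer may be returned. Let $\bX=[0,1]$ with the uniform measure and $f\equiv0$, and take the Handelman basis $(1-x)^2$, $x(1-x)$, $x^2$. For $\frac12\le u<w\le1$, the polynomial
\[
h(x)=\frac{\gamma uw}{1-\gamma}+(u+w)\,x(1-x)+(u+w-1)\,x^2
\]
has nonnegative coefficients in this basis, and $\gamma h(x)-h(0)=\gamma(x-u)(w-x)$. So a small positive multiple of $h$, with $\xi=0$, fails exactly at the states in $(u,w)$. It is optimal whenever this interval contains no sampled state.

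The choices $\alpha_1=19/N$ and $\alpha_2=\delta=\frac12$ satisfy the sample size condition for $N>19$. Place $\lfloor N/40\rfloor$ disjoint open intervals of length $20/N$ in $[\frac12,1]$. Each is free of sampled states with probability tending to $e^{-20}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some interval is free with probability tending to $1$ as $N\to\infty$. The corresponding optimizer violates \eqref{eq:barrier}.
\end{example}

\begin{example}
Put $q=l\delta_2$. The proof of Lemma~\ref{lem:moment} uses the hypothesis on $M$ only to obtain $1+U^2/(4M\tau^2)\le5/(4q)$. Theorems~\ref{thm:3} and~\ref{thm:4} therefore hold as soon as
\[
M\ge\frac{U^2}{\tau^2}\cdot\frac q{5-4q},
\]
with $(U,\tau)=(1,\alpha_2)$ in the former and $U=U_a$ in the latter. The experiments of \cite{wu2025} use $l=0.2$ and $\delta_2=0.999$. For $\alpha_2=0.05$, the required $M$ drops from $45$ to $20$. For $U_a=1.1$ and $\tau=0.01$, it drops from $1357$ to $576$.
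\end{example}

\section{Conclusion}
\label{sec:con}
We derived the four one-step safety theorems of \cite{wu2025} from one hold-out inequality. For templates of finite VC dimension, the hidden samples are redrawn. For linear templates with a convex tie-break rule, they are deleted, and a second-moment estimate then handles one-to-many sampling. The argument does not recover the exact binomial tail of \cite{campi2008}, which these theorems do not need. It remains to be seen whether it also shortens the multi-step analyses in \cite{wu2026a,wu2026b}.

\newpage
\section*{Appendix}
\appendix
\section{Proofs of the Theorems}
Since \eqref{eq:barrier} implies \eqref{eq:safe}, Theorems~\ref{thm:1}--\ref{thm:3} amount to showing that $\Prob_{\bm x}[\bG]\le\eta$ with the stated confidence, where
\[
\bG=\Big\{\bm x\in\bX:\ \Prob_{\bm d}\big[h(\bm a^*,\bm f(\bm x,\bm d))<\gamma h(\bm a^*,\bm x)-\xi^*\big]>\alpha_2\Big\}.
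\]

\subsection{The Proof of Theorem~\ref{thm:1}}
\label{app:1}
\begin{proof}
Put $\alpha=\alpha_1\alpha_2$ and $\beta=\Prob_{\bS}[V(\bm z^*(\bS))>\alpha]$.

\textbf{Step 1: The Guess.} Draw a table $\Omega$ of $2N$ independent samples, arranged in $N$ pairs. Form $\bS$ by choosing one member of each pair with a fair coin, and form $\bT$ in the same way with new coins. Let $I$ be the set of indices at which the two coins agree. Given all coins and $\bT$, the entries of $\bS$ outside $I$ are still independent with law $\Prob_\omega$. Hence Lemma~\ref{lem:hold} applies to $\hat{\bm z}=\bm z^*(\bT)$ with $p=\frac12$.

\textbf{Step 2: The Chance of Agreement.} The \emph{pattern} of $\bm z$ is the set of positions in $\Omega$ whose samples it fails. By Proposition~\ref{prop:sauer}, each table admits at most $K=\sum_{i\le v}\binom{2N}i$ patterns. For a pattern $W$, let
\[
\pi_W=\Prob\big[V(\bm z^*(\bS))>\alpha\text{ and }\bm z^*(\bS)\text{ has pattern }W\ \big|\ \Omega\big],
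\]
so that $\Ex[\sum_W\pi_W]=\beta$. Given $\Omega$, the parameters $\bm z^*(\bS)$ and $\bm z^*(\bT)$ are i.i.d. Thus, with probability $\Ex[\sum_W\pi_W^2]$, they have the same pattern and both have $V>\alpha$. In that case $\bm z^*(\bT)$ passes $\bS$, because $\bm z^*(\bS)$ does. Cauchy--Schwarz and Lemma~\ref{lem:hold} give
\[
\beta^2\le\Ex\Big[\Big(\sum_W\pi_W\Big)^2\Big]\le K\,\Ex\Big[\sum_W\pi_W^2\Big]\le Ke^{-\alpha N/2}.
\]

\textbf{Step 3: Conclusion.} By the binomial theorem, $(\alpha/20)^vK\le(1+\alpha/20)^{2N}\le e^{\alpha N/10}$. Hence $\beta^2\le(20/\alpha)^ve^{-2\alpha N/5}\le\delta^2$, by the hypothesis on $N$. When $V(\bm z^*(\bS))\le\alpha$, inequality \eqref{eq:avg} with $\rho=\alpha_2$ gives $\Prob_{\bm x}[\bG]\le\alpha_1$. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:2}}
\label{app:2}
\begin{lemma}
\label{lem:convex}
Consider \eqref{eq:rbc} with a linear template, or \eqref{eq:sbc}, with any $M$ and a convex tie-break rule. If $\alpha,\delta\in(0,1)$ and $N\ge\frac2\alpha(\ln\frac1\delta+m+1)$, then $\Prob_{\bS}\big[V(\bm z^*(\bS))>\frac45\alpha\big]\le\delta$.
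\end{lemma}
\begin{proof}
\textbf{Step 1: Few Samples Determine the Solution.} Append the coordinate functions to $t_0,\dots,t_r$, and order $\mathcal Z$ lexicographically by the values of this list. The order is total, and $\bm z^*(\bS)$ is the first point passing $\bS$. For any $I$, let $\bm z^*(\bS_I)$ be the first point passing $\bS_I$, which exists by compactness.

The set $L$ of points strictly preceding $\bm z^*=\bm z^*(\bS)$ is convex. Indeed, take two of its points, and let $t_k$ be the first function at which either differs from $\bm z^*$. A proper convex combination of them has $t_j\le t_j(\bm z^*)$ for $j<k$ and $t_k<t_k(\bm z^*)$, so it lies in $L$.

The convex sets $L$ and $F_i=\{\bm z\in\mathcal Z:\bm z\text{ passes }\omega_i\}$, $1\le i\le N$, have empty intersection. By Proposition~\ref{prop:helly}, so do at most $m+2$ of them. One of these is $L$, since every $F_i$ contains $\bm z^*$. Let $B$ be the set of indices of the others. Then $|B|\le m+1$, and $\bm z^*(\bS_I)=\bm z^*(\bS)$ whenever $I\supseteq B$.

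\textbf{Step 2: The Guess.} Draw $I$ independently of $\bS$ with $p=\frac38>\frac1e$, and put $\hat{\bm z}=\bm z^*(\bS_I)$. Given $\bS$, we have $I\supseteq B$ with probability at least $e^{-(m+1)}$, and then $\hat{\bm z}=\bm z^*(\bS)$ passes $\bS$. Lemma~\ref{lem:hold}, applied at level $\frac45\alpha$, gives
\[
e^{-(m+1)}\,\Prob_{\bS}\big[V(\bm z^*(\bS))>\tfrac45\alpha\big]\le e^{-\frac58\cdot\frac45\alpha N}=e^{-\alpha N/2}\le e^{-(m+1)}\delta .
\]
This proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:2}]
Apply Lemma~\ref{lem:convex} with $\alpha=\alpha_1\alpha_2$, and then \eqref{eq:avg} with $\rho=\alpha_2$. \qed
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:3}}
\label{app:3}
\begin{lemma}
\label{lem:moment}
Let $\overline X$ be the average of $M$ i.i.d.\ variables with values in $[0,U]$ and mean $\mu$. If $U,\tau>0$ and $M\ge\frac{U^2}{2\tau^2}\ln\frac1{(1-l)\delta_2}$, then $\Prob[\overline X>\mu-\tau]\ge\frac45l\delta_2$.
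\end{lemma}
\begin{proof}
Put $q=l\delta_2$. Since $(1-l)\delta_2\le1-q$,
\[
\frac{2M\tau^2}{U^2}\ge\ln\frac1{1-q}=\sum_{k\ge1}\frac{q^k}k\ge\sum_{k\ge1}\frac{q^k}{2^{k-1}}=\frac{2q}{2-q}.
\]
The variable $Y=\overline X-\mu+\tau$ has mean $\tau$ and variance at most $U^2/(4M)$. By Cauchy--Schwarz, $\tau^2\le\big(\Ex[Y1_{Y>0}]\big)^2\le\Ex[Y^2]\,\Prob[Y>0]$. Therefore
\[
\frac1{\Prob[Y>0]}\le1+\frac{U^2}{4M\tau^2}\le1+\frac{2-q}{4q}\le\frac5{4q},
\]
as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:3}]
By Lemma~\ref{lem:convex}, $V(\bm z^*(\bS))\le\frac45\alpha_1$ with probability at least $1-\delta_1$. Fix such an $\bS$ and a state $\bm x\in\bG$. Let $\overline X$ be the fraction of $M$ independent disturbances at which $\bm z^*(\bS)$ violates the inequality in \eqref{eq:rbc}. Its mean is $\mu>\alpha_2$. By Lemma~\ref{lem:moment} with $U=1$ and $\tau=\alpha_2$, we have $\overline X>0$, so that $\bm z^*(\bS)$ fails, with probability at least $\frac45l\delta_2$. Now \eqref{eq:avg} gives $\Prob_{\bm x}[\bG]\le\alpha_1/(l\delta_2)$. \qed
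\end{proof}

\subsection{The Proof of Theorem~\ref{thm:4}}
\label{app:4}
\begin{proof}
By Lemma~\ref{lem:convex}, $V(\bm z^*(\bS))\le\frac45\alpha_1$ with probability at least $1-\delta_1$. Fix such an $\bS$ and a state $\bm x$ at which
\[
\mu:=\Ex_{\bm d}[h(\bm a^*,\bm f(\bm x,\bm d))]>h(\bm a^*,\bm x)+\lambda^* .
\]
Let $\overline X=\frac1M\sum_jh(\bm a^*,\bm f(\bm x,\bm d_j))$. If $\overline X>\mu-\tau$, then $\bm z^*(\bS)$ violates the constraint in \eqref{eq:sbc}. By Lemma~\ref{lem:moment} with $U=U_a$, this has probability at least $\frac45l\delta_2$. By \eqref{eq:avg}, such states have measure at most $\alpha_1/(l\delta_2)$, which is \eqref{eq:sbarrier}.

Finally, $h\ge0$ everywhere and $h=1$ outside $\bX$, so $\Prob_{\bm d}[\bm f(\bm x,\bm d)\notin\bX]\le\Ex_{\bm d}[h(\bm a^*,\bm f(\bm x,\bm d))]$. Thus \eqref{eq:sbarrier} implies \eqref{eq:ssafe}. \qed
\end{proof}

\end{document}
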